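\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Estimating the Loss of Every Covariance Shrinkage Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study invariant losses $p^{-1}\tr f(\Sigma^{-1}\hat\Sigma)$ for a normal covariance matrix when $p/n$ stays inside $(0,1)$. The identities of Stein and Haff estimate the risk of one smooth rule when $f$ is linear or quadratic. We show that the sample eigenvalues determine the realized loss for every continuous $f$, simultaneously for all rules that multiply these eigenvalues by bounded factors, and uniformly over all positive definite $\Sigma$. The key is an explicit generating function for these losses. A polynomial rate is possible if and only if $f$ is real analytic, and the optimal rate over Lipschitz $f$ is $1/\log n$. Minimizing the estimate attains the oracle loss, convex or not. For Haff's loss this gives an estimator that, for large $n$, beats the sample covariance matrix at every $\Sigma$ and has vanishing risk under spikedness. For $p>n$ no such estimator exists.
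\end{abstract}

\maketitle

\section{Introduction}\label{sec:I}

A large covariance matrix with no known structure is usually estimated by keeping the eigenvectors of the sample covariance matrix $S$ and correcting its eigenvalues. The right correction depends on the loss. A loss that does not depend on the choice of coordinates is a function of the eigenvalues of $\Sigma^{-1}\hat\Sigma$, and most such losses in use have the form
\begin{equation}\label{eq:loss}
L_f(\hat\Sigma,\Sigma)=\frac1p\tr f(\Sigma^{-1}\hat\Sigma).
\end{equation}
Examples are Stein's loss, $f(x)=x-1-\log x$, Haff's loss, $f(x)=(x-1)^2$, and the squared Riemannian distance, $f(x)=\log^2x$.

The method of \citet{Stein86} is to estimate the risk from the data and minimize the estimate. It needs an integration by parts identity for the loss at hand, and these have been worked out for Stein's and Haff's losses \citep{Haff79,Haff80,Konno09}. For this reason \citet{CW14} adopt Haff's loss, and tune the noise level of a spiked estimator by minimizing the leading part of its unbiased risk estimate. Their aim is an estimator that is never worse than $S$ and whose risk vanishes when $\Sigma$ is spiked. They support this by simulation, leave it unproved, and ask for an extension to $p>n$. Their work shows two limits of the method. It reaches few losses, and it controls an expectation for one smooth rule at a time, whereas minimization calls for control of all rules together.

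Random matrix theory has removed these limits in special cases. Building on \citet{LP11}, \citet{LW18,LW21} and \citet{DLY24} treat about a dozen losses, for population spectra bounded away from zero and infinity. For those losses the best value of each eigenvalue depends only on quadratic forms in the matching eigenvector. This fails for general $f$, and already for Haff's loss and the Riemannian distance. \citet{DGJ18} treat 26 losses in the spiked model of fixed rank. \citet{YXWB26} describe the oracle Bayes rule for Haff's loss and approximate it numerically. The closest work to ours is \citet{TBGC19}, who minimize an estimate of such losses for general $f$. As they point out, their estimate is consistent only when $\hat\Sigma$ is independent of the data.

We solve the problem for general $f$, with no assumption on $\Sigma$. From the sample eigenvalues we build one estimate of the spectral distribution of $\Sigma^{-1}\hat\Sigma$ that is valid for all bounded eigenvalue corrections at once. The corrections need not be smooth or monotone, and may depend on the data and on $\Sigma$ in any way. The error in $L_f$ is polynomially small for analytic $f$ and of order $1/\log n$ for Lipschitz $f$. We prove that analyticity is necessary for the first rate and that the second cannot be improved. Minimizing the estimate matches the oracle at the same rates. For the usual convex losses, the resulting estimator is asymptotically minimax over every rotation invariant set of covariance matrices.

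Section \ref{sec:C} gives the generating function and constructs the loss estimate. Section \ref{sec:P} gives upper and lower bounds on its error. Section \ref{sec:A} applies it to shrinkage and treats $p>n$. Section \ref{sec:D} contains comments, and all proofs are in Section \ref{sec:L}.

\paragraph{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for the coordinate vectors and $\ii=\sqrt{-1}$. Positive constants $C,\kappa,\alpha$ may change from line to line. They depend only on the number $c_0$ below, and on the loss and the box of rules where these appear. They never depend on $\Sigma$. The sample size is taken large in terms of the same quantities. \emph{With high probability} means with probability at least $1-C\exp(-n^{1/4})$.

\section{Construction}\label{sec:C}

Let $X_1,\dots,X_n$ be i.i.d.\ $\mathrm N_p(0,\Sigma)$ with $\Sigma>0$ arbitrary. Except in Proposition \ref{prop:SING}, we assume $c=p/n\in[c_0,1-c_0]$ for a fixed $c_0>0$. Write $S=n^{-1}\sum X_iX_i'=OLO'$, where $L=\diag(l_1>\dots>l_p)$ and the columns of $O$ carry independent random signs. An orthogonally equivariant estimator has the form
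\[
\hat\Sigma_d=O\diag(d_1l_1,\dots,d_pl_p)O'.
\]
With $D=\diag(d)$, its loss is
\[
L_f(\hat\Sigma_d,\Sigma)=\frac1p\tr f(DM),\qquad M=L^{1/2}O'\Sigma^{-1}OL^{1/2}.
\]
The matrix $M$ is unobserved. It has the same eigenvalues as the white Wishart matrix $W=\Sigma^{-1/2}S\Sigma^{-1/2}$. We can therefore fix $A=A(c_0)$ so that the event
\[
\mathcal A=\{A^{-1}I\le M\le AI\}
\]
has probability at least $1-2e^{-\kappa n}$ \citep{DS01}. Moreover, each moment of $\|M\|$ and $\|M^{-1}\|$ is bounded for large $n$ \citep{CD05}.

The function $d\mapsto\log\det(I+DM)$ generates all the losses \eqref{eq:loss}, and we can estimate it explicitly. Put $\eta=n^{-1/300}$. For $w\in(0,\infty)^p$ let
\begin{align*}
\Delta_w(z)&=1+\frac1n\sum_{j=1}^p\frac{w_jl_j}{l_j-z},\\
R(w)&=(1-c)\log\Delta_w(0)+\frac2n\sum_{k=1}^p\log\big|\Delta_w(l_ke^{\ii\eta})\big|.
\end{align*}

\begin{thm}\label{thm:GEN}
There is a $t_0=t_0(c_0)>0$ such that for every $\Sigma>0$, with high probability, all $d\in(0,t_0]^p$ satisfy
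\[
\left|\frac1n\log\det(I+DM)-\inf_{w\in(0,t_0]^p}\Big\{R(w)+\frac1n\sum_{j=1}^p\Big(\frac{w_j}{d_j}-1-\log\frac{w_j}{d_j}\Big)\Big\}\right|\le C\eta^{1/160}.
\]
\end{thm}

The infimum involves the data only through $l$. Its linear term in $d$ is $n^{-1}\sum_jb(l_j)d_j$, where
\[
b(x)=1+c-2\re m(xe^{\ii\eta}),\qquad m(z)=\frac1n\sum_{j=1}^p\frac{l_j}{l_j-z}.
\]
This is a smoothed form of the leading part of Stein's estimate of $n^{-1}\tr(DM)$. The theorem can be read as a sum of the Stein--Haff identities of all orders.

One consequence is that two samples with similar eigenvalues have similar losses under every rule, whatever their population matrices. We may therefore evaluate losses on a simulated sample. To find a population to simulate from, we use a linear program like that of \citet{EK08}. For a probability measure $H$ on $(0,\infty)$, the residual in the Mar\v cenko--Pastur equation is
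\[
\delta_H(z)=m(z)-c\int\frac{\lambda}{\lambda-\omega(z)}\,dH(\lambda),\qquad\omega(z)=\frac z{1-m(z)}.
\]
We write $\delta_\Sigma$ when $H$ is the spectral distribution of $\Sigma$.

\begin{defn}\label{defn:SUR}
Among probability measures on the grid $\{l_j(1+1/n)^k:\ j\le p,\ |k|\le n\log n\}$, let $\tilde H$ minimize the maximum of $|\re\delta_H|$ and $|\im\delta_H|$ over the test points $l_je^{\ii\pi k/n}$, where $j\le p$ and $\eta^3\le\pi k/n\le\pi$. Let $\tilde\Sigma$ be diagonal, with entries the quantiles of $\tilde H$ at levels $1/p,2/p,\dots,1$. Draw $n$ observations from $\mathrm N_p(0,\tilde\Sigma)$, and form $\tilde M$ from them and $\tilde\Sigma$ as $M$ is formed from the data and $\Sigma$. The \emph{loss estimate} is
\[
\hat L_f(d)=\frac1p\tr f(D\tilde M).
\]
\end{defn}

This takes one linear program of polynomial size and one simulated sample, and $\tilde M$ does not depend on $f$ or $d$. A similar parametric bootstrap is used by \citet{LBA19} for statistics of the sample spectrum.

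\begin{prop}\label{prop:SUR}
With high probability, all $d\in[0,t_0]^p$ satisfy
\[
\frac1n\big|\log\det(I+DM)-\log\det(I+D\tilde M)\big|\le C\eta^{1/160}.
\]
\end{prop}

\section{Properties}\label{sec:P}

Analytic continuation removes the restriction to small $d$. Fix any $0\le\beta_-<\beta_+<\infty$, and let $\mathcal D=[\beta_-,\beta_+]^p$ and $\mathcal I=[\beta_-/A,\beta_+A]$. On $\mathcal A$, the spectrum of $DM$ lies in $\mathcal I$ for all $d\in\mathcal D$. Our main result is the following.

\begin{thm}\label{thm:LOSS}
For every $\Sigma>0$ there is an event of high probability on which
\[
\sup_{d\in\mathcal D}\big|\hat L_f(d)-L_f(\hat\Sigma_d,\Sigma)\big|\le
\begin{cases}
C_f\,n^{-\alpha_f}&\text{for all $f$ real analytic near $\mathcal I$,}\\
C/\log n&\text{for all $1$-Lipschitz $f$ on $\mathcal I$.}
\end{cases}
\]
On this event the supremum tends to zero, uniformly in $\Sigma$, for each continuous $f$.
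\end{thm}

The second bound says that the spectral distribution of $\Sigma^{-1}\hat\Sigma_d$ is recovered within $C/\log n$ in Wasserstein distance. The gap between the two bounds cannot be closed, even for a constant rule. Fix a small $\xi_0=\xi_0(c_0)>0$. Let $\mathcal E_n(g)$ be the error of best uniform approximation of $g$ on $[-\xi_0,\xi_0]$ by polynomials of degree $\lceil2\log_2n\rceil$.

\begin{thm}\label{thm:LB}
Let $f$ be continuous on $(0,\infty)$, let $x_0>0$ and put $g(\xi)=f(x_0/(1+\xi))$. Every statistic $\hat L$, randomized or not, satisfies
\[
\sup_{\|\Sigma-I\|\le\xi_0}\Prob_\Sigma\Big[\big|\hat L-L_f(x_0I,\Sigma)\big|\ge\tfrac13\mathcal E_n(g)-Cn^{-1/2}\Big]\ge\frac14.
\]
Consequently, $L_f$ can be estimated at a polynomial rate on every box with $\beta_->0$, uniformly in $\Sigma$, if and only if $f$ is real analytic on $(0,\infty)$. For $f(x)=|x-1|$ and a large enough box, the optimal rate is $1/\log n$.
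\end{thm}

\section{Application}\label{sec:A}

\subsection{Optimal shrinkage}
Let $\hat d$ minimize $\hat L_f$ over $\mathcal D$, and put $\hat\Sigma^f=\hat\Sigma_{\hat d}$. This is a convex program in $d$ if $f$ is convex, and in $\log d$ if $f\circ\exp$ is convex. Call $f$ \emph{standard} if it is Haff's, or if it is $C^1$ and
\begin{equation}\label{eq:std}
\kappa-C/x\le xf'(x)\le Cx-\kappa\qquad\text{for all }x>0.
\end{equation}
Condition \eqref{eq:std} holds for Stein's loss, its inverse and symmetrized versions, the Bhattacharyya distance and the squared Riemannian distance. Under it we set $f(0)=\infty$.

\begin{thm}\label{thm:ORA}
Let $f$ be continuous on $\mathcal I$. There is a sequence $r_n\to0$ such that the following hold for every $\Sigma>0$. One can take $r_n=Cn^{-\alpha}$ if $f$ is real analytic near $\mathcal I$, and $r_n=C/\log n$ if $f$ is Lipschitz on $\mathcal I$.
\begin{enumerate}
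\item[(i)] With high probability, $L_f(\hat\Sigma^f,\Sigma)\le\min_{d\in\mathcal D}L_f(\hat\Sigma_d,\Sigma)+r_n$.
\item[(ii)] If $f$ is standard, then for a box depending only on $f$ and $c_0$ the minimum in (i) may be taken over all $d\in[0,\infty)^p$. The inequality then also holds in expectation.
\item[(iii)] If in addition $f$ or $f\circ\exp$ is convex, then every estimator $T\ge0$, equivariant or not, satisfies
\[
\E_\Sigma L_f(\hat\Sigma^f,\Sigma)\le\sup_{Q'Q=I}\E_{Q\Sigma Q'}L_f(T,Q\Sigma Q')+r_n.
\]
\end{enumerate}
\end{thm}

For Haff's loss we obtain both properties sought by \citet{CW14}, although for a different estimator from theirs. It needs no estimate of the rank and no condition on the spikes.

\begin{prop}\label{prop:HAFF}
Let $f(x)=(x-1)^2$. For $n\ge n_0(c_0)$, the risk of $\hat\Sigma^f$ is smaller than that of $S$ at every $\Sigma>0$. If $\Sigma=\sigma^2I+\Gamma$ with $\Gamma\ge0$ of rank $\rho$, this risk is at most $\rho/p+Cn^{-\alpha}$.
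\end{prop}

\subsection{Limits of shrinkage}
One might hope to find the minimizer of a nonanalytic loss at a polynomial rate without estimating the loss itself. This fails even for smooth, strongly convex losses.

\begin{thm}\label{thm:REG}
Let $f(x)=\varphi(\log x)$, where $\varphi'(0)=0$, $\varphi''(0)=1$, and $\varphi''$ is Lipschitz with $\kappa\le\varphi''\le C$. Put $g(\xi)=\varphi'(-\log(1+\xi))$. Every data-dependent $\check d$ satisfies
\[
\sup_{\|\Sigma-I\|\le\xi_0}\Prob_\Sigma\Big[L_f(\hat\Sigma_{\check d},\Sigma)-\min_dL_f(\hat\Sigma_d,\Sigma)\ge\kappa\,\mathcal E_n(g)^6-1/n\Big]\ge\frac14.
\]
In particular, polynomial regret is impossible unless $f$ is analytic near $1$.
\end{thm}

The restriction $p<n$ also reflects the problem and not the method. Under Haff's loss the oracle has loss at most $1$ everywhere, and loss $0$ at $\Sigma=I$. By the next result, no estimator matches it uniformly when $p/n$ stays above $1+\kappa$.

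\begin{prop}\label{prop:SING}
Let $p>n$ and $f(x)=(x-1)^2$. If an estimator $T\ge0$ has $\sup_{\Sigma>0}\E_\Sigma L_f(T,\Sigma)<\infty$, then almost surely $T$ vanishes on the null space of $S$. Thus $T$ is singular, and $L_f(T,\Sigma)\ge1-n/p$ for every $\Sigma$.
\end{prop}

\section{Comments}\label{sec:D}

The exponents above were chosen to keep the proofs short. They separate polynomial from logarithmic rates, but say little about moderate $n$. The best exponent for a given analytic loss is open. For regret, Theorem \ref{thm:REG} requires analyticity only near $1$, while Theorem \ref{thm:ORA} assumes it on all of $\mathcal I$.

Theorem \ref{thm:LOSS} extends to any loss that is a weakly continuous function of the spectral distribution of $\Sigma^{-1}\hat\Sigma$. It does not cover losses driven by a few extreme eigenvalues, such as the operator norm.

Normality is used through the joint density of the sample eigenvalues and eigenvectors, and we make no claim for other distributions. Proposition \ref{prop:SING} relies on nearly singular $\Sigma$, so it leaves room for a theory with $p>n$ under a bound on the condition number.

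\section{Technical Results and Proofs}\label{sec:L}

\subsection{Proofs for Section \ref{sec:C}}

Put $\eta_0=\eta^3=n^{-1/100}$ and $\epsilon=\eta^{1/8}$, and write $\theta=\arg z\in(0,\pi]$. We use the following facts repeatedly.

First, $|l-z|\ge\theta(l+|z|)/\pi$ for $l>0$, and $l/(l-z)$ has total variation at most $C/\theta$ as a function of $l$ or of $|z|$.

Second, $(\log l,O)$ has density proportional to
\begin{equation}\label{eq:dens}
e^{-n\tr M/2}\prod_jl_j^{(n-p+1)/2}\prod_{j<k}|l_j-l_k|
\end{equation}
with respect to Lebesgue measure times Haar measure \citep[Section 3.2]{Muirhead82}.

Third, if $\lambda(\cdot)$ denotes ordered eigenvalues and $P,Q>0$, the Gelfand--Naimark theorem \citep[Section III.4]{Bhatia97} gives
\begin{equation}\label{eq:GN}
\|\log\lambda(P)-\log\lambda(Q)\|_{\ell^r}\le\|\log\lambda(Q^{-1}P)\|_{\ell^r},\qquad r=1,2.
\end{equation}

We begin with a scale-free Mar\v cenko--Pastur equation. Part (iii) adapts the regularity argument of \citet{Biane97}.

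\begin{lem}\label{lem:MP}
\begin{enumerate}
\item[(i)] With high probability, $|\delta_\Sigma(z)|\le n^{-1/4}$ for all $z$ with $\theta\ge\eta_0/2$.
\item[(ii)] Let $\Lambda>0$ be any $p\times p$ matrix, with eigenvalues $\lambda_a$, and put $q_a=\lambda_a/(\lambda_a-\omega(z))$. If $\theta\ge\eta_0/2$ and $|\delta_\Lambda(z)|\le2n^{-1/4}$, then $|m(z)|\le1-\kappa$ and $n^{-1}\sum|q_a|^2\le1-\kappa\theta$.
\item[(iii)] On the event in (i), $l$ is \emph{regular}, meaning that $|m(z)|\le1$ and $|zm'(z)|\le C\theta^{-2/3}$ whenever $\eta_0\le\theta\le\pi/2$.
\end{enumerate}
\end{lem}

\begin{proof}[\bf Proof]
(i) We have $1/\omega=(1-c)/z+n^{-1}\sum_j(z-l_j)^{-1}$, and every term has argument in $[-\pi,-\theta]$. Hence
\begin{equation}\label{eq:cone}
\arg\omega\in[\theta,\pi],\qquad|1-m|\ge(1-c)\sin(\theta/2).
\end{equation}
The same holds when $m$ is replaced by any point of the segment joining $m$ to $m_0=\E m$.

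Replacing one observation changes $N(x)=\#\{j:l_j>x\}$ by at most one, and so changes $m$ by at most $C/(n\theta)$. Thus $\E|m-m_0|^2\le C/(n\theta^2)$. McDiarmid's inequality, applied at the points where $\E N$ is an integer, gives $\sup_x|N-\E N|\le2n^{2/3}$ with high probability. On that event $|m-m_0|\le Cn^{-1/3}/\theta$ for all $z$.

Let $G=(W-z\Sigma^{-1})^{-1}$. Then $\tr WG=nm$ and $\|W^{1/2}GW^{1/2}\|\le\pi/\theta$. Gaussian integration by parts gives
\[
\E[WG]=\E[(1-m)G]-n^{-1}\E[GWG]=(1-m_0)\E G+Z,
\]
with $\|Z\|\le Cn^{-1/2}\theta^{-2}$. Since $WG-z\Sigma^{-1}G=I$, we get
\[
(1-m_0)\E G=\Sigma(\Sigma-\omega_0)^{-1}(I-Z),\qquad\omega_0=z/(1-m_0).
\]
Taking traces, $m_0=n^{-1}\tr\Sigma(\Sigma-\omega_0)^{-1}+O(n^{-1/2}\theta^{-3})$. By \eqref{eq:cone}, the derivative of $q_a$ with respect to $m$ is $O(\theta^{-3})$ along the segment. So $|\delta_\Sigma|\le Cn^{-1/3}\theta^{-4}\le n^{-1/4}$.

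(ii) Write $v=n^{-1}\sum|q_a|^2$ and $\delta=\delta_\Lambda(z)$, so that $|m|\le\sqrt{cv}+|\delta|$. If $\arg\omega\ge\pi/2$, then $v\le c$ and we are done. Otherwise take imaginary parts in
\begin{equation}\label{eq:omega}
z=\omega-\frac1n\sum_a\omega q_a-\omega\delta,
\end{equation}
using $\im(\omega q_a)=|q_a|^2\im\omega$. This gives $1-v\ge|1-m|\sin\theta-|\delta|/\sin\theta$, which is positive by \eqref{eq:cone}. Hence $|m|\le1-\kappa$, and the same inequality now gives $1-v\ge\kappa\theta$.

(iii) Take $\Lambda=\Sigma$. Cauchy's estimate gives $|z\delta'|\le1$. Differentiating $m=n^{-1}\sum q_a+\delta$ yields
\[
zm'\Big(1-\delta-\frac1n\sum_aq_a^2\Big)=(1-m)\Big(\frac1n\sum_a(q_a^2-q_a)+z\delta'\Big).
\]
The right side is bounded. The bracket on the left has real part at least $\kappa\theta-|\delta|+\frac2n\sum(\im q_a)^2\ge(\im m)^2$. So $|zm'|\le C/(\im m)^2$. The definition of $m$ also gives $|zm'|\le\im m/\sin\theta$. Multiply the first bound by the square of the second.
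\end{proof}

\begin{lem}\label{lem:REG}
Let $l$ be regular, $x,y>0$ and $z=xe^{\ii\eta}$.
\begin{enumerate}
\item[(i)] $\#\{j:|\log(l_j/x)|\le h\}\le Cnh\im m(xe^{\ii h})\le Cnh$ for $\eta_0\le h\le1$.
\item[(ii)] $|b|\le4$ and $|b(x)-b(y)|\le C|\log(x/y)|^{1/3}$.
\item[(iii)] $n^{-1}\sum_j(l_j+x)/|l_j-z|\le C(1+\im m(z)\log n)$.
\item[(iv)] If $t_0$ is small enough and $w\in(0,t_0]^p$, then $|\Delta_w(z)|\ge\min_jw_j/\log n$.
\end{enumerate}
\end{lem}

\begin{proof}[\bf Proof]
Each eigenvalue counted in (i) contributes at least $\kappa/(nh)$ to $\im m(xe^{\ii h})$, and the others contribute positively. For (ii) we may assume $h=|\log(x/y)|\le1$. Integrate $m'$ along the path that raises the argument by $h$, moves radially, and comes back down. In the same way, $\im m(xe^{\ii h})\le\im m(z)+Ch^{1/3}$ for $\eta\le h\le1$. Inserting this in (i) and summing over dyadic $h$ gives (iii). If $\im m(z)\le1/\log n$, then (iii) gives $|\Delta_w(z)-1|\le Ct_0\le1/2$. Otherwise use $\im\Delta_w(z)\ge\min_jw_j\cdot\im m(z)$. This proves (iv).
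\end{proof}

We now fix $t_0\le1/(A+1)$ so that (iv) holds. The next lemma says that $M$ is nearly scalar on each narrow window of the sample spectrum.

\begin{lem}\label{lem:LOC}
Let $B_j=\{k:|\log(l_k/l_j)|\le\epsilon^6\}$. With high probability, the principal submatrices of $M$ satisfy $\|M_{B_jB_j}-b(l_j)I\|\le C\epsilon$ for all $j$.
\end{lem}

\begin{proof}[\bf Proof]
Let $\mathcal B$ be the event that $l$ is regular and $|M_{jj}-b(l_j)|>\epsilon$ for some $j$. We first show that
\begin{equation}\label{eq:diag}
\Prob(\mathcal B)\le e^{-\kappa n\epsilon^4}.
\end{equation}
Label the eigenpairs at random, so that \eqref{eq:dens} holds for $\log l\in\mathbb R^p$. Replacing $l_1$ by $e^tl_1$ changes the log density by
\[
\ell(t)=\frac{n-p+1}2\,t-\frac n2M_{11}(e^t-1)+\sum_{k>1}\log\frac{|e^tl_1-l_k|}{|l_1-l_k|}.
\]
Translation invariance gives $\E e^{\ell(t)}=1$. By Jensen's inequality $\E e^{\bar\ell}\le1$, where $\bar\ell$ is the average of $\ell$ over $[0,h]$ or over $[-h,0]$.

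Observe that $b(x)=xV'(x)$ for
\[
V(x)=(1-c)\log x+\frac2n\sum_k\log|x-l_ke^{\ii\eta}|.
\]
With $s=\log(x/y)$ we have
\[
0\le\log\frac{|x-ye^{\ii\eta}|}{|x-y|}\le\frac12\log(1+\eta^2/s^2),
\]
and the right side has integral $\pi\eta$ over $s\in\mathbb R$. The term $k=1$ of $nV/2$ varies by $O(\log n)$. Hence $\bar\ell$ is at least the average over $t$ of
\[
\frac n2\int_0^t\big[b(e^sl_1)-e^sM_{11}\big]ds-\frac{\pi p\eta}h-C\log n.
\]
Take $h$ to be a small multiple of $\epsilon^3$, so that $\eta/h=O(\epsilon^5)$, and let $l$ be regular. If $M_{11}<b(l_1)-\epsilon$, Lemma \ref{lem:REG}(ii) shows that the integrand is at least $\epsilon/2$ on $[0,h]$. If $M_{11}>b(l_1)+\epsilon$, it is at most $-\epsilon/2$ on $[-h,0]$. In either case one of the two averages is at least $\kappa n\epsilon^4$. Markov's inequality and a union bound give \eqref{eq:diag}.

Now condition on a regular $l$. Fix $j$, and put $B=B_j$ and $\Theta=O'\Sigma^{-1}O$. For a unit vector $v$ supported on $B$, let $Q$ be the reflection exchanging $v$ and $e_j$. Replacing $O$ by $OQ$ turns $M_{jj}$ into $l_jv'\Theta v$, and changes $\tr M$ by $\tr\Theta(QLQ-L)$. The matrix $QLQ-L$ is supported on $B\times B$, has rank at most two, and has norm at most $C\epsilon^6l_j$. On $\mathcal A$ we have $\|l_j\Theta_{BB}\|\le C$, so the change is $O(\epsilon^6)$. By \eqref{eq:dens} and the invariance of Haar measure,
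\[
\Prob\big(\mathcal A,\ |l_jv'\Theta v-b(l_j)|>\epsilon\ \big|\ l\big)\le e^{Cn\epsilon^6}\Prob(\mathcal B\mid l).
\]
Since $|B|\le Cn\epsilon^6$, the vectors $v$ have a $1/4$-net of size $e^{Cn\epsilon^6}$. Take a union bound over the net and over $j$, and use \eqref{eq:diag}. With high probability, $\|l_j\Theta_{BB}-b(l_j)I\|\le2\epsilon$ for all $j$. Finally, $\|M_{BB}-l_j\Theta_{BB}\|\le C\epsilon^6$ on $\mathcal A$.
\end{proof}

For $d\in(0,1]^p$ define
\begin{equation}\label{eq:K}
K=(D^{-1}+M)^{-1},\qquad w_j=K_{jj},\qquad u_j=(MK)_{jj}=1-w_j/d_j.
\end{equation}
Then $\|K\|\le1$ and $u_j,w_j\in[0,1]$. Put
\[
Y_{jk}=(l_j-l_k)M_{jk}K_{jk}-\frac1n(u_jl_kw_k-u_kl_jw_j).
\]
The next lemma is an integration by parts on the orthogonal group, of the Schwinger--Dyson type used by \citet{CGM09}. It moves only the eigenvectors, so $d$ is never differentiated. It fails so rarely that we can take a union bound over all $d$.

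\begin{lem}\label{lem:SD}
With high probability, all $d\in(0,1]^p$ and $|s|\le1$ satisfy
\[
\frac1n\sum_j\Big|\re\sum_k\frac{Y_{jk}}{l_je^{s+\ii\eta}-l_k}\Big|\le\frac{Cn^{-1/4}}\eta.
\]
\end{lem}

\begin{proof}[\bf Proof]
Condition on $l$. For $j\ne k$, let $\partial_{jk}$ be the derivative at $t=0$ along the curve $O\exp\{t\sqrt{l_jl_k}(e_je_k'-e_ke_j')\}$. This vector field preserves Haar measure, and $\partial_{jk}M=MJ+J'M$ with $J=l_ke_je_k'-l_je_ke_j'$. Therefore
\begin{align*}
\partial_{jk}(-n\tr M/2)&=n(l_j-l_k)M_{jk},\\
\partial_{jk}K_{jk}&=-(u_jl_kw_k-u_kl_jw_j)+K_{jk}\big[l_j(KM)_{jk}-l_k(MK)_{jk}\big].
\end{align*}
Fix $d$ and real numbers $|h_{jk}|\le1/(l_j+l_k)$, and put $Y=\sum h_{jk}Y_{jk}$. Note that $Y_{jj}=0$. Let $\psi$ be the divergence of the field $\sum_{j\ne k}h_{jk}K_{jk}\partial_{jk}$ with respect to the conditional law of $O$. By the last display, $\psi=nY+O(p\|M\|)$. If $O_t$ is the flow of this field, a change of variables gives
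\[
\E\Big[\exp\int_0^t\psi(O_r)\,dr\ \Big|\ l\Big]=1.
\]
Along the flow, $\dot M=MJ+J'M$ with $\|J\|_F\le2\|K\|_F\le2\sqrt p$. Start in $\mathcal A$ and run until $t=n^{-1/2}$. Then $\|M\|$ stays below $e^4A$, so $\|\dot M\|_F+\|\dot K\|_F\le C\sqrt p$ and $|\dot Y|\le Cp$. If $Y\ge n^{3/4}$ at the start, the integral is at least $n^{5/4}/2$. The same applies to $-h$, so
\[
\Prob(\mathcal A,\ |Y|\ge n^{3/4}\mid l)\le2\exp(-n^{5/4}/2).
\]
Apply this with $h_{jk}=\kappa\eta\,\sigma_j\re(l_je^{s+\ii\eta}-l_k)^{-1}$, for all $\sigma\in\{\pm1\}^p$ and all $(d,s)$ in a net of mesh $n^{-3}$. There are $e^{O(n\log n)}$ choices. On $\mathcal A$, the matrix $K=M^{-1}-M^{-1}(M^{-1}+D)^{-1}M^{-1}$ is Lipschitz in $D$. Thus $Y$ is $(Cn/\eta)$-Lipschitz in $(d,s)$ for the maximum norm, and the bound extends off the net.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:GEN}]
Work on $\mathcal A$ and the events of Lemmas \ref{lem:MP}, \ref{lem:LOC} and \ref{lem:SD}. Put $\tau=\epsilon^{1/10}$. We write $\log\det(I+DM)$ exactly in the stated form with an unobserved function $R_M$ in place of $R$, and then compare radial derivatives. Variational formulas of this general shape appear in \citet{BH24}, for matrices whose local free cumulants are given.

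\emph{Step 1: duality.} For $w\in(0,t_0]^p$ let
\[
R_M(w)=\frac1n\min\Big\{\tr MK-\log\det K+\sum_j\log w_j:\ K>0,\ K_{jj}=w_j\Big\}.
\]
We have $\log\det(D^{-1}+M)=\min_{K>0}\{\tr(D^{-1}+M)K-\log\det K-p\}$, and the minimizer satisfies $K\le D$. So the formula of the theorem is exact with $R_M$ in place of $R$. It suffices to prove $|R_M-R|\le C\sqrt\tau$ on $(0,t_0]^p$, since $\sqrt\tau=\eta^{1/160}$.

The minimizer $K$ in $R_M(w)$ is unique, and $K^{-1}-M$ is diagonal by the Lagrange conditions. Its diagonal entries are at least $1/w_j-A\ge1$. Thus $K$ and $w$ are as in \eqref{eq:K} for some $d\in(0,1]^p$. Rescaling $K$ and applying the envelope theorem gives
\begin{equation}\label{eq:dRM}
\frac d{dt}R_M(tw)\Big|_{t=1}=\frac1n\tr MK=\frac1n\sum_ju_j.
\end{equation}
By Hadamard's inequality and the choice of a diagonal $K$, we have $0\le R_M(w)\le A\max_jw_j$. Writing $K=\diag(\sqrt w)\,\Gamma\diag(\sqrt w)$ with $\Gamma$ a correlation matrix shows that $R_M$ is $C$-Lipschitz in $\sqrt w$ for the maximum norm.

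\emph{Step 2: the function $R$.} Let $\mu_k$ be the eigenvalues of $L^{1/2}(I+yy')L^{1/2}$, where $y_j=\sqrt{w_j/n}$. They strictly interlace the $l_k$, and $\Delta(z):=\Delta_w(z)=\prod_k(\mu_k-z)/(l_k-z)$. Hence
\[
R(w)=\sum_k\big[V(\mu_k)-V(l_k)\big].
\]
Since $|xV'(x)|\le4$, \eqref{eq:GN} shows that $|R(w)|\le4\max_jw_j$ and that $R$ is also $C$-Lipschitz in $\sqrt w$. Partial fractions give
\begin{equation}\label{eq:PF}
\frac1{\Delta(z)}=1-\sum_k\frac{a_k\mu_k}{\mu_k-z},\qquad a_k=\frac1{\mu_k\Delta'(\mu_k)}>0,\qquad\sum_ka_k\le1.
\end{equation}
Differentiating the equation $\Delta_{tw}(\mu_k)=0$ shows that $a_k$ is the derivative of $\log\mu_k$ at $t=1$. Therefore
\begin{equation}\label{eq:dR}
\frac d{dt}R(tw)\Big|_{t=1}=\sum_ka_kb(\mu_k).
\end{equation}

\emph{Step 3: an approximate equation.} Let $U(z)=n^{-1}\sum_ku_k/(l_k-z)$. For $z=xe^{\ii\eta}$ put
\[
r_j(x)=\re\big[u_j\Delta(z)-w_j\{b(x)+zU(z)\}\big].
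\]
By Lemma \ref{lem:REG}(iii), $|zU|$ and $|r_j|$ are at most $C\log n$. From $\sum_kM_{jk}K_{jk}=u_j$ we get the identity
\[
\sum_k\frac{Y_{jk}}{z-l_k}=u_j\Delta(z)-w_jl_jU(z)-w_jM_{jj}-\sum_{k\ne j}\frac{z-l_j}{z-l_k}M_{jk}K_{jk}.
\]
Take $x=l_je^s$ with $|s|\le\eta/\sqrt\epsilon$, so that $|z-l_j|\le Cl_j\eta/\sqrt\epsilon$. We bound the last sum by Cauchy--Schwarz. For $k\in B_j$ the ratio is at most $C/\sqrt\epsilon$, and $\sum_{k\in B_j\setminus\{j\}}M_{jk}^2\le C\epsilon^2$ by Lemma \ref{lem:LOC}. For $k\notin B_j$ the ratio is at most $C\eta\epsilon^{-13/2}=C\epsilon^{3/2}$. So the sum is $O(\sqrt\epsilon)$. Also $|M_{jj}-b(x)|\le C\epsilon$ and $|(z-l_j)U|\le C\epsilon$. Lemma \ref{lem:SD} now gives
\begin{equation}\label{eq:res}
\frac1n\sum_j|r_j(l_je^s)|\le C\sqrt\epsilon\qquad\text{for }|s|\le\eta/\sqrt\epsilon.
\end{equation}

\emph{Step 4: solving it.} Let
\[
P(s)=\im\frac1{1-e^{s+\ii\eta}}=\frac{\sin\eta}{2(\cosh s-\cos\eta)}.
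\]
Then $\int P=\pi-\eta$ and $P(s)\le\eta/s^2$. With $P_j=P(\log(x/l_j))$ we have $\im(zU)=n^{-1}\sum u_jP_j$ and $\im\Delta=n^{-1}\sum w_jP_j$. Hence
\[
\im\frac{b(x)+zU(z)}{\Delta(z)}=\frac1{n|\Delta(z)|^2}\sum_jP_j\,r_j(x).
\]
Suppose $\min_jw_j\ge\tau^2$. By Lemma \ref{lem:REG}(iv), \eqref{eq:res} and the tail bound on $P$,
\begin{equation}\label{eq:int}
\int_0^\infty\Big|\im\frac{b(x)+zU(z)}{\Delta(z)}\Big|\frac{dx}x\le\frac{C\sqrt\epsilon\log^3n}{\tau^4}=C\tau\log^3n.
\end{equation}
We evaluate the integral without absolute values. The function $zU/\Delta$ is real rational, with at most simple poles at the $\mu_k$. It vanishes at $0$ and equals $-n^{-1}\sum u_j$ at infinity. It is therefore a constant plus a real combination of the functions $\mu_k/(\mu_k-z)$, with coefficients summing to $n^{-1}\sum u_j$. So
\[
\int_0^\infty\im\frac{zU}\Delta\,\frac{dx}x=\frac{\pi-\eta}n\sum_ju_j.
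\]
By \eqref{eq:PF} and Lemma \ref{lem:REG}(ii),
\begin{align*}
\int_0^\infty b(x)\im\frac1\Delta\,\frac{dx}x&=-\sum_ka_k\int b(\mu_ke^s)P(s)\,ds\\
&=-(\pi-\eta)\sum_ka_kb(\mu_k)+O(\eta^{1/3}).
\end{align*}
Thus \eqref{eq:int} shows that \eqref{eq:dRM} and \eqref{eq:dR} differ by at most $C\tau\log^3n$.

For $w\in[\tau,t_0]^p$, apply this at $tw$ and integrate against $dt/t$ over $[\tau,1]$. Both $R(\tau w)$ and $R_M(\tau w)$ are $O(\tau)$, so $|R_M(w)-R(w)|\le C\tau\log^4n$. For general $w$, replacing $w_j$ by $\max(w_j,\tau)$ changes both functions by $O(\sqrt\tau)$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:SUR}]
Mark quantities of the simulated sample with a tilde. The results above are uniform in $\Sigma$, so they apply to this sample conditionally on the data. Work on the events of high probability for both samples.

On $\mathcal A$ we have $\lambda_j(\Sigma)/l_j\in[1/A,A]$. Rounding the eigenvalues of $\Sigma$ to the grid therefore changes $\delta_\Sigma$ by $O(1/(n\eta_0^2))$ at the test points. Replacing $\tilde H$ by its quantiles changes the residual by $O(1/(n\eta_0))$. Hence $|\delta_{\tilde\Sigma}|\le2n^{-1/4}$ at the test points. There $\omega$ and $\tilde\omega$ both satisfy \eqref{eq:omega} with the eigenvalues of $\tilde\Sigma$ and residuals $\delta,\tilde\delta$ of this size. Subtracting,
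\[
(\omega-\tilde\omega)\Big(1-\frac1n\sum_aq_a\tilde q_a\Big)=\omega\delta-\tilde\omega\tilde\delta.
\]
Lemma \ref{lem:MP}(ii) and Cauchy--Schwarz give $|m-\tilde m|\le Cn^{-1/4}/\eta_0$. By continuity the same bound holds on the arcs $|z|=l_j$, $\eta_0\le\theta\le\pi$.

For $l\ne x$, the average of $\re\{l/(l-xe^{\ii\theta})\}$ over $\theta\in(0,\pi)$ is the indicator of $l>x$. The range $\theta<\eta_0$ contributes at most $C\min\{1,\eta_0+\eta_0/|\log(l/x)|\}$. By Lemma \ref{lem:REG}(i), we get $|N-\tilde N|\le Cn\eta_0\log n$ at each $l_j$, and by monotonicity everywhere.

On the ray $\theta=\eta$, the total variation bound now gives $|\Delta_w-\tilde\Delta_w|\le C\eta_0\eta^{-1}\log n$, since both spectra are ordered. By \eqref{eq:PF}, $|\Delta_w|$ and $|\tilde\Delta_w|$ are at least $\kappa\eta$ on this ray, so $\log|\Delta_w|$ has total variation at most $C/\eta^2$ along it. It follows that $|R-\tilde R|\le C\eta_0\eta^{-2}\log n=C\eta\log n$ on $(0,t_0]^p$. Apply Theorem \ref{thm:GEN} to both samples, and allow $d_j=0$ by continuity.
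\end{proof}

\subsection{Proofs for Section \ref{sec:P}}

The theorems of Jackson and Bernstein used below can be found in \citet{DL93}.

\begin{proof}[\bf Proof of Theorem \ref{thm:LOSS}]
Work on the event of the last proof. For $d\in\mathcal D$, let $\nu$ be the difference between the spectral distributions of $DM$ and $D\tilde M$. It is supported on $\mathcal I$ and has total mass zero. Fix $x_*\in\mathcal I$ and put
\[
F(\zeta)=\int\log\frac{\zeta-x}{\zeta-x_*}\,d\nu(x).
\]
This function is analytic on the connected set $\mathbb C\setminus\mathcal I$, and is bounded on compact subsets uniformly in $\nu$. For $t>0$ we have $F(-1/t)=\int\log(1+tx)\,d\nu$. Proposition \ref{prop:SUR} thus gives $|F|\le C\eta^{1/160}$ on $(-\infty,-\beta_+/t_0]$. By the two-constants theorem and Cauchy's estimate, $F'(\zeta)=\int(\zeta-x)^{-1}d\nu$ is $O(n^{-\alpha})$ on any fixed contour $\mathcal C$ around $\mathcal I$, with $\alpha>0$ depending on $\mathcal C$. Cauchy's formula gives
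\[
\Big|\int f\,d\nu\Big|\le Cn^{-\alpha}\sup_{\mathcal C}|f|
\]
for $f$ analytic on and inside $\mathcal C$. This is the first bound.

If $f$ is $1$-Lipschitz, we may assume $f(x_*)=0$. Jackson's theorem gives a polynomial of degree $k$ within $C/k$ of $f$ on $\mathcal I$, and such a polynomial is at most $C^k$ on $\mathcal C$. So $|\int f\,d\nu|\le C/k+C^kn^{-\alpha}$, and we take $k=\lfloor\kappa\log n\rfloor$. A continuous $f$ is a uniform limit of Lipschitz functions.
\end{proof}

The lower bounds use priors with matching moments, following \citet{LNS99} and \citet{CL11}. See \citet{KV17} for moment methods in spectrum estimation.

\begin{lem}\label{lem:TV}
Let $g$ be continuous on $[-\xi_0,\xi_0]$, where $\xi_0^2\le c_0/8$. There are laws $\nu_0,\nu_1$ on this interval with $\int g\,d(\nu_1-\nu_0)=2\mathcal E_n(g)$ and the following property. Let $\rho\le p/2$ and $\Sigma=I+\sum_{j\le\rho}\xi_jo_jo_j'$, where $(o_j)$ is a uniform orthonormal frame and the $\xi_j$ are i.i.d.\ from $\nu_0$ or from $\nu_1$. Then the two marginal laws of the data are within $1/n$ in total variation.
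\end{lem}

\begin{proof}[\bf Proof]
Let $k=\lceil2\log_2n\rceil$. Duality for best approximation gives $\nu_0,\nu_1$ with the stated gap and the same first $k$ moments. Change the law of one $\xi_j$ at a time, and condition on all the other pairs $(\xi,o)$. Then $o_j$ is uniform in a subspace of dimension $p'\ge p/2$. The data orthogonal to this subspace are independent of the rest and unaffected by the change. In the subspace, let $\mathcal L_\xi$ be the likelihood ratio against $\Sigma=I$, averaged over $o_j$. With $o,\tilde o$ independent and uniform, and $(a)_r$ the rising factorial,
\[
\E_I[\mathcal L_\xi\mathcal L_{\tilde\xi}]=\E\big(1-\xi\tilde\xi(o'\tilde o)^2\big)^{-n/2}=\sum_{r\ge0}\frac{(n/2)_r(1/2)_r}{r!\,(p'/2)_r}(\xi\tilde\xi)^r.
\]
The coefficients are at most $(n/p')^r$, and $n\xi_0^2/p'\le1/4$. So $\int\mathcal L_\xi\,d(\nu_1-\nu_0)$ has second moment at most $4\sum_{r>k}4^{-r}$. Each change therefore costs at most $2^{-k}\le n^{-2}$.
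\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:LB}]
Use Lemma \ref{lem:TV} with $\rho=\lfloor p/2\rfloor$. Up to an additive constant, $L_f(x_0I,\Sigma)=p^{-1}\sum g(\xi_j)$. Its means under the two priors differ by at least $2\mathcal E_n(g)/3$, and it lies within $Cn^{-1/2}$ of its mean with probability $0.9$. The test that picks the mean nearer to $\hat L$ errs with probability at least $(1-1/n)/2$ under one of the priors. This proves the inequality.

On $\mathcal A$, the rule $x_0I$ has $d_j=x_0/l_j$ in a fixed box. A polynomial rate on that box forces the best approximation errors of $g$ to decay geometrically in the degree. By Bernstein's theorem $g$ is then analytic, so $f$ is analytic at $x_0$. The converse is Theorem \ref{thm:LOSS}. For $f(x)=|x-1|$ and $x_0=1$ we have $(1+\xi)g(\xi)=|\xi|$, and Bernstein's lower bound for $|\xi|$ gives $\mathcal E_n(g)\ge\kappa/\log n$.
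\end{proof}

\subsection{Proofs for Section \ref{sec:A}}

We use two facts about the Riemannian geometry of positive definite matrices. If $f\circ\exp$ is convex, then $T\mapsto\tr f(\Sigma^{-1}T)$ is geodesically convex \citep{SH15}. For $f=\log^2$ it is $2$-strongly convex along geodesics, by the semi-parallelogram law \citep[Chapter 6]{Bhatia07}. The map $\vartheta\mapsto O\diag(e^\vartheta)O'$ sends straight lines isometrically to geodesics.

\begin{proof}[\bf Proof of Theorem \ref{thm:ORA}]
(i) The excess loss is at most twice the supremum in Theorem \ref{thm:LOSS}.

(ii) We show that on $\mathcal A$ the unrestricted minimizers lie in a fixed box. They exist because the loss is coercive. For Haff's loss, a coordinate with $d_j>0$ satisfies $\sum_kM_{jk}^2d_k=M_{jj}$. So $d_j\le1/M_{jj}\le A$, and we take $\mathcal D=[0,A]^p$.

Under \eqref{eq:std}, let $\nu_j$ be the spectral measure of $D^{1/2}MD^{1/2}$ at $e_j$. Stationarity in $d_j$ reads $\int xf'(x)\,d\nu_j=0$. Moreover $\int x\,d\nu_j\le Ad_j$ and $\int x^{-1}d\nu_j\le A/d_j$. Integrating \eqref{eq:std} gives $\kappa/(CA)\le d_j\le CA/\kappa$.

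In both cases $f$ is bounded below, and the loss on the box is at most $C(\|M\|^2+\|M^{-1}\|)$. By Cauchy--Schwarz, the exceptional event contributes negligibly to the expectation.

(iii) Put the Haar prior on $Q$, and write $\Sigma_Q=Q\Sigma Q'$. Given the data, the law of $O'\Sigma_QO$ is invariant under conjugation by each matrix $I-2e_je_j'$. Hence the posterior expected loss is an invariant function of $O'TO$, and it is convex or geodesically convex. For $j=1,\dots,p$ in turn, replace $O'TO$ by its arithmetic or geodesic midpoint with its conjugate. This does not increase the posterior loss. It creates invariance under the $j$th sign change and preserves the earlier invariances, so the final matrix is diagonal. The Bayes risk of $T$ is therefore at least $\E\min_dL_f(\hat\Sigma_d,\Sigma_Q)$. The law of $M$ does not depend on $Q$, so (ii) completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:HAFF}]
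The risk of $aS$ is $a^2(n+p+1)/n-2a+1$. It equals $(p+1)/n$ at $a=1$, and its minimum $(p+1)/(n+p+1)$ is smaller by at least $c_0^2/2$. In the spiked case, $\sigma^2I$ has loss at most $\rho/p$. Both $aS$ and $\sigma^2I$ have the form $\hat\Sigma_d$, so Theorem \ref{thm:ORA}(ii) gives both claims.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:REG}]
Write $\mathcal E=\mathcal E_n(g)$. We may assume $\mathcal E\ge n^{-1/5}$. Use Lemma \ref{lem:TV} with $\rho=\lfloor\kappa_1\mathcal E^2p\rfloor$ for a small $\kappa_1$, and put $a=\rho/p$. The function
\[
\Phi(\vartheta)=\tr f\big(\Sigma^{-1}O\diag(e^\vartheta)O'\big)
\]
is $\kappa$-strongly convex, since $\varphi(t)-\kappa t^2/2$ is convex. Let $\vartheta^*$ be its minimizer. If $v_k$ are the columns of $O$, then $\partial_k\Phi(0)=\sum_jg(\xi_j)(v_k'o_j)^2$.

Condition on the data, on all the $\xi$ and on the other frame vectors. Then $o_j$ has density proportional to $\exp\{n\xi_j\,o'So/(2+2\xi_j)\}$ on the unit sphere of a subspace of dimension at least $p/2$. If $\|S\|\le2A$ and $\xi_0$ is small, the Bakry--\'Emery curvature of this law is at least $\kappa p$. Linear functions are then sub-Gaussian at scale $p^{-1/2}$ \citep[Chapter 5]{BGL14}. The law is symmetric, so the conditional fourth moment of $v_k'o_j$ is at most $C/p^2$. By Markov's inequality, with probability $0.95$ under either prior,
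\[
\|\vartheta^*\|\le C\|\nabla\Phi(0)\|\le Ca\sqrt p.
\]

Let $x$ and $x^0$ be the ordered log eigenvalues of $\Sigma^{-1}O\diag(e^{\vartheta^*})O'$ and $\Sigma^{-1}$. Then $\|x^0\|\le C\sqrt{ap}$, $\|x-x^0\|\le\|\vartheta^*\|$ by \eqref{eq:GN}, and $\sum(x_k-x^0_k)=\sum\vartheta^*_k$. Stationarity under rescaling gives $\sum\varphi'(x_k)=0$. Since $|\varphi''(t)-1|\le C|t|$, expanding about $x^0$ yields
\[
\frac1p\sum_k\vartheta_k^*=-\frac1p\sum_jg(\xi_j)+O(a^{3/2}).
\]
The sum on the right fluctuates by $O(\sqrt\rho/p)=o(a\mathcal E)$. For small $\kappa_1$, the left side therefore lies, with probability $0.9$, within $a\mathcal E/2$ of a number determined by the prior. The two numbers are $2a\mathcal E$ apart. As in Theorem \ref{thm:LB}, any estimate of the left side errs by at least $a\mathcal E/2$ with probability at least $1/4$ under one of the priors. Apply this to $p^{-1}\sum\log(\check d_kl_k)$. By strong convexity, the regret is then at least $\kappa a^2\mathcal E^2\ge\kappa\mathcal E^6$. The last claim follows from Bernstein's theorem.
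\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:SING}]
Let $X$ be the $n\times p$ data matrix and $\phi$ its density under $\Sigma=I$. A randomized $T$ may be replaced by its conditional mean given $X$. Take $\Sigma=I-(1-t)vv'$, with $v$ uniform on the unit sphere and $0<t<1$. Since $pL_f\ge(v'Tv/t-1)^2$, bounded risk implies $\E[v'Tv]\to0$ as $t\to0$. On the other hand,
\[
\E[v'Tv]\ge e^{-1/2}\int\phi(X)\Big[t^{-n/2}\int_{\|Xv\|^2\le t}v'T(X)v\,dv\Big]dX.
\]
Suppose $X$ has rank $n$ and $v_0'T(X)v_0>0$ for some unit vector $v_0$ in its null space. In any fixed neighborhood of $v_0$, the set $\{\|Xv\|^2\le t\}$ has measure of order $t^{n/2}$. The bracket then has a positive lower limit. By Fatou's lemma, such $X$ form a null set. So almost surely $T$ vanishes on the null space of $S$, and $\Sigma^{-1}T$ has at least $p-n$ zero eigenvalues.
\end{proof}

\end{document}
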